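# The minimax exponent of nonparametric regression with linear process errors and responses sequentially missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate a regression function of smoothness $s$ from a fixed design. The errors form an invertible linear process whose independent sub-Gaussian innovations have an unknown law. Each response is recorded with a probability that is an unknown function of the data recorded before it and is at least $\mathfrak p_0\in(0,1)$. Suppose that the autoregressive coefficients of the errors are bounded by positive numbers $\gamma_j$ with $\gamma_j^{1/j}\to\theta\in[0,1]$. We prove that the minimax mean squared error is $n^{-\kappa+o(1)}$, where

$$\kappa=\frac{2s}{2s+1+s\log\mathfrak p_0/\log\theta},$$

extended by continuity to $\theta=0$ and $\theta=1$. The classical exponent therefore survives only when $\theta=0$, and no polynomial rate is possible when $\theta=1$. A local polynomial estimator attains $\kappa$ without knowing $\theta$ or $\mathfrak p_0$. A power of $n$ is also lost for almost every moving average filter of order at least two, even if its coefficients are known.

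**Keywords** Local polynomial regression · Missing at random · Correlated errors · Minimax rate

## 1 Introduction

Short-range correlation of the errors changes the asymptotic variance of a nonparametric regression estimator, but not its rate of convergence (Hall and Hart 1990; Francisco-Fernández and Vilar-Fernández 2001). The same is true of responses missing at random in independent samples (Chu and Cheng 1995; Efromovich 2011).

Pérez-González, Vilar-Fernández and González-Manteiga (2009) combined the two features. They studied the model

$$Y_t=m(x_t)+\varepsilon_t,\qquad 1\le t\le n,$$

with linear process errors, where $Y_t$ is recorded if $\delta_t=1$ and lost if $\delta_t=0$. They took the indicators to be independent, with probabilities $\mathfrak p(x_t)$ that do not involve the responses. Their complete-case and imputed local polynomial estimators both keep the classical rate.

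Missingness at random in the sense of Rubin (1976) allows more: the loss of a response may depend on other responses that were recorded. An instrument may be switched off after a high reading, for example. For data collected in time order this gives the condition

$$P(\delta_t=1\mid Y_1,\dots,Y_n,\delta_1,\dots,\delta_{t-1})=\mathfrak p_t\big((\delta_u,\delta_uY_u)_{u<t}\big),\tag{1}$$

a sequential mechanism of the kind discussed by Robins and Gill (1997). With independent errors, (1) causes no selection bias. With correlated errors it does.

A correctly specified likelihood can ignore (1). This covers the Gaussian ARMA likelihood of Jones (1980) and the Gauss–Markov model of Aue et al. (2026). Classical work without a specified distribution takes the missing pattern to be independent of the series (Dunsmuir and Robinson 1981). Recent nonparametric results under Rubin's condition concern independent replications of a random vector (Chérief-Abdellatif and Näf 2026; Zou et al. 2026).

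Our objective is to find how well $m$ can be estimated from one series under (1), when neither the mechanism nor the innovation law is modelled. For invertible linear errors with sub-Gaussian innovations, and recording probabilities bounded below, we determine the minimax exponent. It depends on both the memory of the errors and the smallest recording probability. To our knowledge, even the existence of a loss in rate was not known for this model.

Two earlier works are close in spirit. Robins and Ritov (1997) showed that an unknown ignorable mechanism can prevent uniformly consistent estimation, and we use their device of hiding information in an irregular nuisance parameter. Hu and Wager (2023) found a minimax exponent depending on mixing and overlap for policy evaluation in partially observed Markov decision processes. Our exponent for a constant $m$ has the same form as theirs, and our upper bound also truncates the history. In their problem the actions change the dynamics and their probabilities are known. Here recording has no effect on the series, and a known mechanism causes no loss. Our lower bound needs a different construction, based on splitting the conditional law computed by the Kalman filter.

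Section 2 defines the estimator and Sect. 3 states the results. Section 4 gives numerical values of the exponent, Sect. 5 the conclusions, and Sect. 6 the proofs.

## 2 The regression model and the nonparametric estimator

The design points satisfy $\int_0^{x_t}f=(t-1)/(n-1)$, where $f$ is a positive continuous density on $[0,1]$. Their spacings are thus of exact order $1/n$. Fix $s>0$ and $L>0$, and write $p=\lceil s\rceil-1$ and $\ell=\log n$.

Smoothing the recorded responses is not enough under (1). Take $m=0$ and Gaussian linear errors with variance $\sigma_\varepsilon^2$ and lag one correlation $\nu(1)\ne0$. Record every odd response. Record an even response with probability $1$ if its predecessor is positive, and $1/2$ otherwise. The complete-case local average then converges to $2\nu(1)\sigma_\varepsilon/(7\sqrt{2\pi})\ne0$.

Our estimator of $m(x)$ uses runs of consecutive recorded responses and is computed in two steps.

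**First step.** Let $1\le k\le\ell^2$ be an integer and let $N\le n^{2s/(2s+1)}$ belong to $\{1,2,4,\dots\}$. Put $h=N^{-1/(2s)}$, $I=\{t>k:|x_t-x|\le h\}$ and

$$\mathbf Z_t=\Big(1,\frac{x_t-x}{h},\dots,\Big(\frac{x_t-x}{h}\Big)^p,Y_{t-1},\dots,Y_{t-k}\Big)^{\mathrm T}.$$

Start with $\mathbf G$ equal to the identity matrix and go through $I$ in increasing order. *Retain* $t$ if

$$\delta_{t-k}=\dots=\delta_t=1\quad\text{and}\quad \mathbf Z_t^{\mathrm T}\mathbf G^{-1}\mathbf Z_t>1/N,\tag{2}$$

and in that case add $\mathbf Z_t\mathbf Z_t^{\mathrm T}$ to $\mathbf G$. With the final $\mathbf G$, let

$$\hat{\boldsymbol\beta}=(\hat\beta_0,\dots,\hat\beta_p,\hat a_1,\dots,\hat a_k)^{\mathrm T}=\mathbf G^{-1}\sum_{t\text{ retained}}\mathbf Z_tY_t,\qquad \hat m_{k,N}(x)=\frac{\hat\beta_0}{1-\sum_j\hat a_j}.$$

The ratio is truncated to $[-L,L]$, and set to zero if it is undefined. We call $(k,N)$ *admissible* if $\|\mathbf G^{-1}\|\le\ell^3/N$.

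**Second step.** For each $N$, take the largest admissible $k$. Let $J_N$ be the set of points of $[-L,L]$ within distance $\ell^7N^{-1/2}$ of $\hat m_{k,N}(x)$, and let it be empty if no $k$ is admissible. The estimator $\hat m(x)$ is the midpoint of the last nonempty set among $J_1$, $J_1\cap J_2$, $J_1\cap J_2\cap J_4,\dots$, and is zero if $J_1$ is empty.

The second condition in (2) comes from selective sampling (Cesa-Bianchi et al. 2009). It prevents the mechanism from flooding the fit with runs of one kind. The second step is the intersection rule of Goldenshluger and Nemirovski (1997). The estimator depends only on the data, $s$ and $L$.

## 3 Asymptotic properties

Fix $A\ge4$ and $\mathfrak p_0\in(0,1)$. We use the following assumptions.

**A.1.** $|m^{(j)}|\le L$ for $0\le j\le p$, and $|m^{(p)}(x)-m^{(p)}(x')|\le L|x-x'|^{s-p}$.

**A.2.** $\varepsilon_t=\sum_{i\ge0}\phi_ie_{t-i}$, with $\phi_0=1$ and $\sum|\phi_i|<\infty$. The $e_t$ are independent and identically distributed, with $Ee_t=0$, $Ee_t^2\ge1/A$ and $E\exp(e_t^2/A)\le A$.

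**A.3.** Condition (1) holds with measurable functions $\mathfrak p_t$ taking values in $[\mathfrak p_0,1]$. They may depend on $n$.

**A.4.** $\varepsilon_t=\sum_{j\ge1}a_j\varepsilon_{t-j}+e_t$, with $\sum|a_j|\le A$ and $\sum|\phi_i|\le A$.

### 3.1 The risk of the estimator

Let $\Gamma_k=\sum_{j>k}|a_j|$.

**Theorem 1** *Under A.1–A.4, for all $n\ge3$ and $x\in[0,1]$,*

$$E\big(\hat m(x)-m(x)\big)^2\le C(\log n)^{24}\inf_{k\ge1}\Big\{\Gamma_k^2+\big(n\mathfrak p_0^k\big)^{-2s/(2s+1)}\Big\},\tag{3}$$

*where $C$ depends only on $s,L,A,\mathfrak p_0$ and $f$.*

**Remarks**

- After $k$ consecutive recorded responses, the earlier errors move the conditional mean of the next one by an amount of order at most $\Gamma_k$. The mechanism can keep the number of such runs near $n\mathfrak p_0^k$. These are the two terms of (3).
- For autoregressive errors of finite, unknown order, (3) is the classical rate up to logarithms.

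### 3.2 Lower bounds and the minimax exponent

Let $\Phi$ be a set of filters $\phi(z)=\sum\phi_iz^i$. Write $\mathcal R_n(\Phi)$ for the minimax risk over all regression functions, innovation laws and mechanisms satisfying A.1–A.3, with $\phi\in\Phi$. The risk may be the mean squared error at a fixed point or the mean integrated squared error (MISE). The results hold for both. Define

$$\kappa(\theta)=\frac{2s}{2s+1+s\tau(\theta)},\qquad\tau(\theta)=\frac{\log\mathfrak p_0}{\log\theta},\qquad0<\theta<1,$$

with $\kappa(0)=2s/(2s+1)$ and $\kappa(1)=0$. This function is continuous and strictly decreasing.

We call a real moving average filter $\phi(z)=\prod_{i=1}^q(1-\lambda_iz)$ *regular* if it has three properties:

1. The numbers $|\phi_0|,\dots,|\phi_q|$ are nonzero and distinct.
2. The $\lambda_i$ are distinct and off the unit circle, and two of them have equal modulus only if they are complex conjugates.
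3. The argument $\omega$ of each nonreal $\lambda_i$ satisfies $\inf_{j\ge1}j^2|\sin j\omega|>0$.

Lebesgue almost every $(\phi_1,\dots,\phi_q)$ is regular. Indeed, simple roots are smooth local coordinates for the coefficients, and the third property holds for almost every $\omega$ by the Borel–Cantelli lemma.

**Theorem 2** *Let $\phi$ be a regular filter of order $q\ge2$. Put $\theta_-=\min(1,|\lambda_1|,\dots,|\lambda_q|)$ and $\theta_+=\max_i|\lambda_i|$. Then*

$$\mathcal R_n(\{\phi\})\ge n^{-\kappa(\theta_-)-o(1)}.$$

*If $\theta_+<1$, then also $\mathcal R_n(\{\phi\})\le n^{-\kappa(\theta_+)+o(1)}$.*

The next theorem is our main result.

**Theorem 3** *Let $\gamma_j>0$ satisfy $\gamma_j^{1/j}\to\theta\in[0,1]$. Let $\Phi(\gamma)$ consist of the filters satisfying A.4 with $|a_j|\le\gamma_j$ for all $j$. Then*

$$\mathcal R_n(\Phi(\gamma))=n^{-\kappa(\theta)+o(1)},$$

*and $\hat m$ attains this rate. If $m$ is restricted to constants in $[-L,L]$, the minimax bounds of this theorem and of Theorem 2 hold with $\kappa$ replaced by its limit as $s\to\infty$, namely $2/(2+\tau)$.*

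**Remarks**

- Since $\theta_->0$, every regular filter of order at least two loses a power of $n$, although the filter is known. Even the mean of such a series cannot be estimated uniformly at the rate $\sqrt n$.
- For a regular invertible MA(2) filter with complex roots, $\theta_-=\theta_+$ and Theorem 2 gives the exact exponent.
- The size of the correlation does not enter the exponent. If $\gamma_j=\eta j^{-\alpha}$, no polynomial rate is possible, however small $\eta>0$ and however large $\alpha$ may be.
- The errors in the lower bounds are finite moving averages, so they satisfy the error assumptions of Pérez-González et al. (2009). Their innovation laws are symmetric and discrete, and depend on $n$. The mechanisms are irregular functions of the recorded data, and they record the $q-1$ responses after each loss with certainty.

Either of two kinds of additional knowledge removes the loss. The following statement uses standard arguments and is included for comparison.

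**Proposition 1** *Under A.1–A.4, a MISE of order $n^{-2s/(2s+1)}$ is attainable uniformly if (i) the functions $\mathfrak p_t$ are known, or (ii) the innovations are normal and the filter is known.*

## 4 Numerical values of the exponent

Table 1 evaluates $\kappa(\theta)$ for $s=2$, the smoothness associated with local linear fitting. The parameter $\theta$ describes the decay of the autoregressive coefficients and should not be read as a lag one correlation. Finite autoregressions belong to the first column.

**Table 1** Minimax exponent for $s=2$

| | $\theta=0$ | $0.25$ | $0.5$ | $0.8$ | $1$ |
|---|---|---|---|---|---|
| $\mathfrak p_0=0.9$ | 0.800 | 0.776 | 0.754 | 0.673 | 0 |
| $\mathfrak p_0=0.5$ | 0.800 | 0.667 | 0.571 | 0.357 | 0 |
| $\mathfrak p_0=0.3$ | 0.800 | 0.594 | 0.472 | 0.253 | 0 |

## 5 Conclusions

When the indicators are independent of the responses, missing data and short-range correlation affect only constants. Under (1), with the mechanism and the innovation law unknown, they determine the exponent of the minimax rate. Theorem 3 gives this exponent for the classes $\Phi(\gamma)$, and one estimator attains it in all of them.

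We have not determined the factors $n^{o(1)}$, which include the whole rate when $\theta=1$. Nor have we found the exact exponent for a single filter with $\theta_-<\theta_+$. The logarithmic thresholds of Sect. 2 were chosen to simplify the proofs and would need calibration in practice.

## 6 Proofs

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is taken large. We may assume that $\delta_t=1\{U_t\le\mathfrak p_t\}$, where the $U_t$ are independent uniform variables on $[0,1]$, independent of the innovations. For a positive definite matrix $\mathbf B$ we write $|v|_{\mathbf B}^2=v^{\mathrm T}\mathbf Bv$.

### 6.1 The upper bound

In this subsection A.1–A.4 hold and $x$ is fixed.

**Proposition 2** *With probability $1-O(1/n)$, the following hold for all pairs $(k,N)$.*

*(a) $|\mathbf Z_t|^2\le C\ell^4$ for $t\in I$, and at most $CN\ell^3$ times are retained.*

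*(b) If $(k,N)$ is admissible, then $|\hat m_{k,N}(x)-m(x)|\le C\ell^6(N^{-1/2}+\Gamma_k)$.*

*Proof.* The sub-Gaussian norms of $\varepsilon_t$ and $\sum_{j>k}a_j\varepsilon_{t-j}$ are at most $C$ and $C\Gamma_k$. Hence, with probability $1-O(1/n)$,

$$|\varepsilon_t|\le\ell,\qquad\Big|\sum_{j>k}a_j\varepsilon_{t-j}\Big|\le\ell\,\Gamma_k\qquad(1\le t\le n,\ k\le\ell^2).$$

We work on this event. Then $|\mathbf Z_t|^2\le C\ell^4$, and so $\log\det\mathbf G\le C\ell^3$. Each retained time multiplies $\det\mathbf G$ by more than $1+1/N$. This proves (a).

Put $\epsilon=N^{-1/2}+\Gamma_k$ and $\alpha_k=1-\sum_{j\le k}a_j$. By A.4,

$$Y_t=\sum_{j\le k}a_jY_{t-j}+\alpha_km(x_t)+\sum_{j\le k}a_j\big(m(x_t)-m(x_{t-j})\big)+\sum_{j>k}a_j\varepsilon_{t-j}+e_t.$$

The third term is $O((k/n)^{\min(s,1)})=O(\ell^2N^{-1/2})$. The remainder in the Taylor expansion of $m(x_t)$ about $x$ is $O(h^s)=O(N^{-1/2})$. Therefore

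$$Y_t=\mathbf Z_t^{\mathrm T}\boldsymbol\beta+e_t+\xi_t,\qquad|\xi_t|\le C\ell^2\epsilon\qquad(t\in I),$$

where $|\boldsymbol\beta|\le C$, the first entry of $\boldsymbol\beta$ is $\alpha_km(x)$, and its last $k$ entries are $a_1,\dots,a_k$. With sums over the retained times,

$$|\hat{\boldsymbol\beta}-\boldsymbol\beta|_{\mathbf G}\le|\boldsymbol\beta|+\Big|\sum\mathbf Z_te_t\Big|_{\mathbf G^{-1}}+\Big(\sum\xi_t^2\Big)^{1/2}.\tag{4}$$

We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that if $z_t$ is predictable, $e_t$ is adapted and conditionally $R$-sub-Gaussian, and $\mathbf G=\mathbf I+\sum z_tz_t^{\mathrm T}$, then

$$\Big|\sum z_te_t\Big|^2_{\mathbf G^{-1}}\le2R^2\log\big((\det\mathbf G)^{1/2}/\eta\big)$$

with probability at least $1-\eta$. The vector $z_t=\mathbf Z_t1\{t\text{ retained}\}$ is a function of the uniforms and of $(e_u)_{u<t}$, so the theorem applies. We take $\eta=n^{-2}$ and a union bound over $(k,N)$. The middle term of (4) is then at most $C\ell^{3/2}$.

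By (a), the right side of (4) is at most $C\ell^{7/2}\sqrt N\epsilon$. For an admissible pair this gives $|\hat{\boldsymbol\beta}-\boldsymbol\beta|\le C\ell^5\epsilon$, and hence $|1-\sum\hat a_j-\alpha_k|\le C\ell^6\epsilon$.

Finally, $(1-\sum a_j)\sum\phi_i=1$ implies $|\alpha_k|\ge1/A-\Gamma_k$. This proves (b) when $\ell^6\epsilon$ is below a small constant. Otherwise (b) follows from the truncation. ∎

**Proposition 3** *If $M=nh\mathfrak p_0^k\ge\ell^{10}N$, then $(k,N)$ is admissible with probability at least $1-C\ell^{10}/M$.*

*Proof.* Let $I_0$ consist of the $t\in I$ with $U_{t-k},\dots,U_t\le\mathfrak p_0$. This set is independent of the errors, and its elements satisfy the first condition in (2). Put $\mathbf B=\sum_{t\in I_0}\mathbf Z_t\mathbf Z_t^{\mathrm T}$.

Split a vector $v$ into the coefficients $v'$ of a polynomial $P$ and its last $k$ entries $v''$. With $P_t=P((x_t-x)/h)$,

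$$E(v^{\mathrm T}\mathbf Z_t)^2=\Big(P_t+\sum_jv''_jm(x_{t-j})\Big)^2+\operatorname{Var}\Big(\sum_jv''_j\varepsilon_{t-j}\Big).$$

By A.2 and A.4 the spectral density of the errors is bounded below, so the variance is at least $c|v''|^2$. Thus $P_t^2+|v''|^2\le Ck\,E(v^{\mathrm T}\mathbf Z_t)^2$. Since $nh/k\to\infty$, we also have $\sum_{t\in I}P_t^2\ge cnh|v'|^2$. It follows that $E\mathbf B\succeq cM\ell^{-2}\mathbf I$.

Each entry of $\mathbf B$ has variance at most $CkM$. To see this, condition on the errors. The indicators of $t\in I_0$ are $k$-dependent with mean $\mathfrak p_0^{k+1}$, so the expected conditional variance is at most $CkM$. The conditional mean has variance at most $C\mathfrak p_0^{2k}nh$, by expansion in the innovations, Minkowski's inequality and $\sum|\phi_i|\le A$.

The expected squared Frobenius norm of $\mathbf B-E\mathbf B$ is therefore at most $C\ell^6M$. The first entry of $\mathbf B$ is $|I_0|$. By Chebyshev's inequality, outside an event of probability $C\ell^{10}/M$,

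$$\mathbf B\succeq cM\ell^{-2}\mathbf I,\qquad|I_0|\le CM.$$

Remove the retained times from the sum defining $\mathbf B$, and call the result $\mathbf B'$. On the event of Proposition 2, the part removed has norm at most $CN\ell^7\le CM\ell^{-3}$. Hence $\mathbf B'\succeq cM\ell^{-2}\mathbf I$.

Every remaining time failed the second condition in (2), and $\mathbf G$ only increased afterwards. Consequently

$$cM\ell^{-2}\operatorname{tr}\mathbf G^{-1}\le\operatorname{tr}(\mathbf G^{-1}\mathbf B')\le|I_0|/N\le CM/N,$$

so $\|\mathbf G^{-1}\|\le C\ell^2/N\le\ell^3/N$. ∎

**Proof of Theorem 1.** Fix $k$ and put $r=\Gamma_k+(n\mathfrak p_0^k)^{-s/(2s+1)}$. We show that the risk is at most $C\ell^{24}r^2$. The loss is bounded, so we may assume $\ell^{10}r^2\le1$, which implies $k\le\ell^2$.

Let $N^*$ be the largest power of two not exceeding $\ell^{-10}r^{-2}$. For $N\le N^*$,

$$nh\mathfrak p_0^k\ge r^{-(2s+1)/s}\,r^{1/s}=r^{-2}\ge\ell^{10}N.$$

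By Proposition 3, all pairs $(k,N)$ with $N\le N^*$ are admissible, outside an event of probability $C\ell^{11}r^2$. At each such level the selected order $k'$ is at least $k$, so $\Gamma_{k'}\le r\le N^{-1/2}$. On the event of Proposition 2 we thus have $m(x)\in J_N$ for all $N\le N^*$.

Both $m(x)$ and $\hat m(x)$ then lie in $J_{N^*}$, whose length is at most $C\ell^{12}r$. The exceptional events contribute $O(\ell^{11}r^2)$ to the risk. ∎

### 6.2 The lower bound

Fix a regular filter of order $q\ge2$, a number $\rho\in(\mathfrak p_0,1)$ and a constant $c_0>0$. Let $k=\lfloor c_0\ell\rfloor$, and let $b=b_n>0$ satisfy

$$b\,\theta_-^{-k}\le n^{-c}\quad\text{for some }c>0.\tag{5}$$

Constants may depend on these choices. All bounds are uniform over functions with $\sup|m|\le b$.

We first define a reference experiment in which $m$ is rarely visible. We then imitate it in the regression model with Gaussian innovations, using a mechanism that sees the past innovations. Finally we replace that mechanism by one satisfying (1).

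**The reference experiment.** Put $\delta_u=1$ for $u\le0$. Call $t$ *forced* if one of $\delta_{t-1},\dots,\delta_{t-q+1}$ is zero, and *free* otherwise. Let $B_t$ be the event that $t>k$ and at least $q\lceil\sqrt k\rceil$ of the indicators $\delta_{t-k},\dots,\delta_{t-2q}$ are zero.

The innovations of the reference experiment are standard normal, and the indicators are independent of them. At forced times $\delta_t=1$. At free times $\delta_t=1$ with probability $\rho$, given the earlier indicators. The responses are

$$Y_t=m(x_t)1_{B_t^c}+\varepsilon_t.$$

Let $R_m$ be the law of $(\delta_t,\delta_tY_t)_{t\le n}$.

For $t>k$, the event $B_t^c$ allows at most $(k+1)^{q\lceil\sqrt k\rceil}$ patterns on $[t-k,t-2q]$. Each has at least $k-C\sqrt k$ recorded free times. Hence $R_m(B_t^c)\le\rho^kn^{o(1)}$.

Given the indicators, $R_m$ and $R_0$ are Gaussian with a common covariance matrix. Its eigenvalues are bounded below, because $\phi$ has no zero on the unit circle. The Kullback–Leibler divergence therefore satisfies

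$$\mathrm{KL}(R_m,R_0)\le Ckb^2+\rho^kn^{o(1)}\sum_tm(x_t)^2.\tag{6}$$

**A state space form.** Put $\mu_t=m(x_t)1_{B_t}$ and

$$W_t=Y_t-m(x_t)1_{B_t^c},\qquad H_t=(\delta_u,\delta_uW_u)_{1\le u<t}.$$

For fixed $m$, the history $H_t$ is a one-to-one function of the data before time $t$, and it determines $\mu_t,\dots,\mu_{t+q}$. In the reference experiment $W_t=\varepsilon_t$. In the regression model $W_t=\mu_t+\varepsilon_t$.

Define $X_t\in\mathbb R^q$ by

$$X_t(i)=\mu_{t+i}+\sum_{j=i+1}^q\phi_je_{t+i-j},\qquad0\le i<q.$$

In the regression model,

$$W_t=X_t(0)+e_t,\qquad X_{t+1}=F_t(X_t)+(\phi_1,\dots,\phi_q)^{\mathrm T}e_t,\tag{7}$$

where $F_t(z)=(z(1),\dots,z(q-1),\mu_{t+q})^{\mathrm T}$. Note that $F_t$ does not involve $z(0)$.

Let $Q_t=N(\bar X_t,\Sigma_t)$ be the conditional law of $X_t$ given $H_t$ in the reference experiment with $m=0$. We regard it as a function of the history. The matrix $\Sigma_t$ depends only on the indicators. It is nonsingular because $\phi_q\ne0$ makes $(X_t,\varepsilon_1,\dots,\varepsilon_{t-1})$ an invertible linear function of $(e_{1-q},\dots,e_{t-1})$.

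**Proposition 4** *If one of $\mu_t,\dots,\mu_{t+q-1}$ is nonzero, then $\Sigma_t\succeq k^{-C}\theta_-^{2k}\,\mathbf I$.*

*Proof.* By hypothesis, at least $q\lceil\sqrt k\rceil$ responses are missing in $[t-k,t-q]$. When $m=0$, $X_t$ is a fixed invertible linear function of $(e_{t-q},\dots,e_{t-1})$. It suffices to bound the conditional covariance of this last vector.

Let $\mathcal V$ be the space of square summable complex sequences $v=(v_u)_{u<t}$ such that $\sum_i\phi_iv_{u-i}=0$ at every recorded time $1\le u<t$. Write $\underline v=(v_{t-q},\dots,v_{t-1})$.

For a real unit vector $a$, the conditional variance of $a^{\mathrm T}(e_{t-q},\dots,e_{t-1})$ is the squared distance from $a$, extended by zeros, to the span of the coefficient sequences of the recorded errors. That span is orthogonal to $\mathcal V$. So the variance is at least $|v|^{-2}$ whenever $v\in\mathcal V$ and $\underline v=a$.

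The vectors $f_i=(1,\lambda_i,\dots,\lambda_i^{q-1})$ form a basis of $\mathbb C^q$. It is thus enough to find, for each $i$, some $v\in\mathcal V$ with

$$\underline v=f_i,\qquad|v|\le k^C\theta_-^{-k}.\tag{8}$$

If $|\lambda_i|>1$, take $v_u=\lambda_i^{u-t+q}$.

Number the other roots so that $1>|\lambda_1|\ge\dots\ge|\lambda_r|$, and assume $r\ge1$. Let $\psi_j$ be the Laurent coefficients of $1/\phi$ on the unit circle. By partial fractions, $\psi_j=\sum_{i\le r}d_i\lambda_i^j$ for $j\ge0$, with all $d_i\ne0$. For a missing time $w\in[t-k,t-q]$, the sequence $v_u=\psi_{u-w}$ belongs to $\mathcal V$ and has bounded norm. It satisfies

$$\underline v=\sum_{i\le r}d_i\lambda_i^jf_i,\qquad j=t-q-w\in[0,k].$$

Choose $r$ missing times whose values $j_1>\dots>j_r$ are at least $\sqrt k$ apart, and let $\mathbf V=(\lambda_i^{j_a})_{a,i\le r}$. Then (8) follows once we show that $\|\mathbf V^{-1}\|\le k^C\theta_-^{-k}$.

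Put $\Pi=\prod_a|\lambda_a|^{j_a}$. By the rearrangement inequality, every term in the expansion of $\det\mathbf V$ has modulus at most $\Pi$. Consider the permutations that only exchange conjugate roots. The sum of their terms has modulus

$$\Pi\prod_a2\big|\sin\big((j_a-j_{a+1})\arg\lambda_a\big)\big|\ge\Pi k^{-C},$$

where the product runs over the conjugate pairs $(\lambda_a,\lambda_{a+1})$.

Any other permutation assigns, to some two roots of different moduli, the larger exponent to the smaller modulus. Exchanging these two exponents multiplies the modulus of the term by at least $e^{c\sqrt k}$. Such a term therefore has modulus at most $\Pi e^{-c\sqrt k}$, and we obtain $|\det\mathbf V|\ge\Pi k^{-C}$.

Every entry of $\mathbf V$ has modulus at least $\theta_-^k$, so every cofactor has modulus at most $C\Pi\theta_-^{-k}$. Cramer's rule completes the proof. ∎

The next proposition is the central step.

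**Proposition 5** *There are functions $\pi_t(H_t,X_t)$ with values in $[\mathfrak p_0,1]$, equal to one at forced times and with $\pi_1=\rho$, that have the following property. If $Y_t=m(x_t)+\varepsilon_t$ with standard normal innovations, and $\delta_t=1\{U_t\le\pi_t(H_t,X_t)\}$, then the law of the recorded data is within $o(1)$ of $R_m$ in total variation.*

*Proof.* We shall keep the conditional law of $X_t$ close to the convolution $Q_t*\Lambda_t$. Here $\Lambda_t$ is a finitely supported signed measure of mass one, determined by the earlier indicators.

*Step 1: the signed measures.* Let $\Delta$ be the unit mass at the origin of $\mathbb R^q$, and put $\Lambda_1=\Delta$. Let $\Lambda_t^\circ$ be the image of $\Lambda_t$ under the map that sets the coordinate $z(0)$ to zero.

At a free time, split $\Lambda_t=\Lambda_t^1+\Lambda_t^0$, where

$$\Lambda_t^1=\Lambda_t^\circ-(1-\rho)\Delta,\qquad\Lambda_t^0=\Lambda_t-\Lambda_t^\circ+(1-\rho)\Delta.\tag{9}$$

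At a forced time, put $\Lambda_t^1=\Lambda_t$ and $\Lambda_t^0=0$. In both cases the mass of $\Lambda_t^d$ is the reference probability that $\delta_t=d$. Define $\Lambda_{t+1}$ as the image of $\Lambda_t^{\delta_t}$ under $F_t$, divided by this mass.

By induction, $\Lambda_t$ puts weights $w_0,\dots,w_{q-1}$ on the points

$$z_t^{(i)}=(0,\dots,0,\mu_{t+i},\dots,\mu_{t+q-1}),\qquad0\le i<q,$$

where $z_t^{(i)}$ begins with $i$ zeros. We keep the labels distinct even if the points coincide, and start with $w_0=1$. There are two cases.

Suppose that response $t$ is lost. The measures $\Lambda_t$ and $\Lambda_t^\circ$ have the same image under $F_t$, so $\Lambda_{t+1}$ is the unit mass at $z_{t+1}^{(q-1)}$. It follows that $\Lambda_{t+j}$ is the unit mass at $z_{t+j}^{(q-j)}$ for $1\le j\le q$. At the forced times, $j<q$, this point has $z(0)=0$.

Suppose that response $t$ is recorded at a free time. The new weights are

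$$w'_{q-1}=-\frac{1-\rho}{\rho},\qquad w'_i=\frac{w_{i+1}}{\rho}\quad(1\le i\le q-2),\qquad w'_0=1-\sum_{i\ge1}w'_i.$$

Thus $|w_i|\le\rho^{i-q}$ for $i\ge1$ at all times. We have shown that the measures $\Lambda_t,\Lambda_t^0,\Lambda_t^1$ have total variation at most $C$, and that $\Lambda_t^1$ is always supported on $\{z(0)=0\}$.

*Step 2: the mechanism.* By Proposition 4 and (5), every atom $z$ of these measures satisfies $|\Sigma_t^{-1/2}z|\le\ell^{-2}$. Let

$$D_t=\{y:|\Sigma_t^{-1/2}(y-\bar X_t)|\le\ell\}.$$

On $D_t$, the translate of $Q_t$ by such an atom has density $1+O(1/\ell)$ with respect to $Q_t$. It gives mass at most $Ce^{-c\ell^2}$ to the complement of $D_t$.

At a free time and for $y\in D_t$, define $\pi_t(H_t,y)$ as the ratio of the densities of $Q_t*\Lambda_t^1$ and $Q_t*\Lambda_t$ at $y$. This ratio is $\rho+O(1/\ell)$, so it lies in $[\mathfrak p_0,1]$. For $y\notin D_t$, put $\pi_t=\rho$. At forced times put $\pi_t=1$. Since $\Lambda_1=\Delta$, we have $\pi_1=\rho$.

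*Step 3: comparison of the laws.* By (7), $(H_t,X_t)$ is a Markov chain. Let $\nu_t$ be its law and $K_t$ its transition kernel. Let $\bar\nu_t$ be the signed measure under which $H_t$ has its reference law and $X_t$, given $H_t$, has the signed law $Q_t*\Lambda_t$. Then $\nu_1=\bar\nu_1$.

Fix a history and suppose that $X_t$ has the law $Q_t$ translated by $z$. Equation (7) gives two facts.

- If the response is recorded and $z(0)=0$, then $W_t$ has its reference conditional law. Given $W_t$, the law of $X_{t+1}$ is $Q_{t+1}$ translated by $F_t(z)$.
- If the response is lost, then the law of $X_{t+1}$ is $Q_{t+1}$ translated by $F_t(z)$, for any $z$.

By linearity, sending $Q_t*\Lambda_t^1$ through the first transition and $Q_t*\Lambda_t^0$ through the second produces exactly $\bar\nu_{t+1}$. The kernel $K_t$ sends $\pi_t\cdot(Q_t*\Lambda_t)$ and $(1-\pi_t)\cdot(Q_t*\Lambda_t)$ instead. The two splittings agree on $D_t$. Therefore, in total variation,

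$$\|\bar\nu_tK_t-\bar\nu_{t+1}\|\le Ce^{-c\ell^2}.$$

Markov kernels do not increase the total variation of signed measures. Summing over $t$ gives $\|\nu_{n+1}-\bar\nu_{n+1}\|\le Cne^{-c\ell^2}=o(1)$, where we put $\mu_t=0$ for $t>n$. Under $\bar\nu_{n+1}$ the history has its reference law, and the proposition follows. ∎

The functions $\pi_t$ use the past innovations, so they do not yet satisfy (1). We now choose innovation laws under which one recorded response reveals those innovations.

**Proposition 6** *There is a probability distribution on pairs of an innovation law and a mechanism, satisfying A.2 and A.3, such that the averaged law of the recorded data with regression function $m$ is within $o(1)$ of $R_m$ in total variation.*

*Proof.* Draw independent standard normal variables $g_1,\dots,g_{n^3}$. Given $g$, put $e_t=\sigma_tg_{i_t}$, where the signs $\sigma_t$ and the indices $i_t$ are independent and uniform. Given $g$, these innovations are independent, identically distributed and symmetric. By the law of large numbers, their law satisfies A.2 with probability tending to one.

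Consider the sums $\sum_{j=0}^q\phi_j\sigma'_jg_{i'_j}$ with distinct indices $i'_0,\dots,i'_q$. The $|\phi_j|$ are distinct and nonzero, so different choices of signs and indices give different linear forms in $g$. Almost surely these forms take different values. There is therefore a measurable map $d_g$ that recovers $(\sigma'_jg_{i'_j})_{j=0}^q$ from the value of the sum. We set it to zero at all other arguments.

Define the mechanism as follows. Put $\mathfrak p_1=\rho$, and $\mathfrak p_t=1$ at forced times. At a free time $t\ge2$, the response $Y_{t-1}$ has been recorded, because $q\ge2$. Apply $d_g$ to $Y_{t-1}-m(x_{t-1})$, compute $X_t$ from the decoded innovations, and put $\mathfrak p_t=\pi_t(H_t,X_t)$. For fixed $m$ and $g$ this is a function of the recorded past, so A.3 holds.

The indices $i_{1-q},\dots,i_n$ are all different with probability $1-O(1/n)$. Condition on this event. All decodings are then correct and, after averaging over $g$, the variables $e_{1-q},\dots,e_n$ are independent standard normal. The recorded data thus have the law described in Proposition 5. Conditioning $g$ on A.2 changes the averaged law by a further $o(1)$. ∎

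**Proof of Theorem 2.** Take $\kappa'$ with $\kappa(\theta_-)<\kappa'<2s$, and put $b=n^{-\kappa'/2}$. We can choose $c_0$, and $\rho$ close to $\mathfrak p_0$, so that

$$c_0\log\frac1{\theta_-}<\frac{\kappa'}2,\qquad\kappa'\Big(1+\frac1{2s}\Big)+c_0\log\frac1\rho>1.\tag{10}$$

For $\theta_-<1$ this is possible because $\kappa'\,(1+1/(2s)+\tau(\theta_-)/2)>1$. For $\theta_-=1$, take $c_0$ large. The first inequality in (10) gives (5).

Let $\chi$ be a smooth function supported in $(-1,1)$, with $0\le\chi\le\chi(0)=1$. Put $h=C_1b^{1/s}$. If $C_1$ is large, every sum of bumps $b\chi((\cdot-y)/h)$ with disjoint supports satisfies A.1. By (6) and (10), a sum $m$ of at most $J$ bumps satisfies

$$\mathrm{KL}(R_m,R_0)\le Ckb^2+Jnhb^2\rho^kn^{o(1)}=o(J).$$

For the risk at a point $x$, compare zero with one bump centred at $x$. Their reference laws have total variation distance $o(1)$. By Proposition 6, so do two mixtures of laws from our model, whose values of $m(x)$ differ by $b$. The minimax risk is therefore at least $cb^2$.

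For the MISE, use $J\asymp1/h$ disjoint bumps. The Varshamov–Gilbert lemma gives $e^{cJ}$ sums of these bumps with pairwise $L^2$ distances at least $cb$. By Fano's inequality, the average error probability of every rule for identifying the sum tends to one under the laws $R_m$ (see Tsybakov 2009, Chap. 2, for both tools). By Proposition 6 the same holds under the corresponding mixtures. The risk is again at least $cb^2$.

Letting $\kappa'$ decrease to $\kappa(\theta_-)$ proves the lower bound.

For the upper bound, suppose that $\Gamma_j\le C\vartheta^j$ for all $j$, where $0<\vartheta<1$. In (3), take $k=\lceil\kappa(\vartheta)\ell/(2\log(1/\vartheta))\rceil$. Both terms are then $O(n^{-\kappa(\vartheta)})$, so

$$\sup_xE\big(\hat m(x)-m(x)\big)^2\le C\ell^{24}n^{-\kappa(\vartheta)}.\tag{11}$$

If $\theta_+<1$, then A.4 holds after enlarging $A$, and (11) applies with $\vartheta=\theta_+$. ∎

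**Proof of Theorem 3.** If $\theta<1$, then (11) holds uniformly over the class for each $\vartheta\in(\theta,1)$. If $\theta=1$, the risk of $\hat m$ is bounded. This proves the upper bound.

If $\theta=0$, the lower bound is the classical one for independent normal errors and complete data (Tsybakov 2009, Chap. 2), which belong to the model.

Let $\theta>0$ and take $0<\theta_1<\theta_2<\theta$. There is $\eta\in(0,1-\theta_2)$ such that $\gamma_j\ge\eta\theta_2^j$ for all $j$. Consider

$$\phi^*(z)=1-\theta_1^qz^q.$$

On the disc $|z|\le1/\theta_2$ we have $|\phi^*-1|\le(\theta_1/\theta_2)^q$. Fix $q\ge2$ so large that $|1/\phi^*-1|<\eta$ on this disc.

Every filter $\phi$ of order $q$ close enough to $\phi^*$ satisfies the same inequality, and has $\sum|\phi_i|<2$. Since $1/\phi(z)=1-\sum a_jz^j$, Cauchy's estimate gives $|a_j|\le\eta\theta_2^j$. Hence $\phi\in\Phi(\gamma)$.

We may choose $\phi$ regular, with $\theta_-$ arbitrarily close to $\theta_1$. Apply Theorem 2 and let $\theta_1$ increase to $\theta$.

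For constant $m$, the upper bounds follow because constants satisfy A.1 for every $s$. For the lower bounds, repeat the two-point argument with $m=0$ and $m=b$, replacing $h$ by one and $1/s$ by zero in (10). When $\theta=0$, use the parametric lower bound of order $1/n$. ∎

**Proof of Proposition 1.** Divide $[0,1]$ into $J\asymp n^{1/(2s+1)}$ equal intervals. Let $\mathbf X$ be the design matrix of the $L^2$-orthonormal Legendre basis of degree $p$ on these intervals. Then $cn\mathbf I\preceq\mathbf X^{\mathrm T}\mathbf X\preceq Cn\mathbf I$, and $m$ is uniformly within $CJ^{-s}$ of the span of the basis.

In case (i),

$$\delta_tY_t/\mathfrak p_t=m(x_t)+\varepsilon_t+(\delta_t/\mathfrak p_t-1)Y_t.$$

The last terms are uncorrelated with bounded variances, and the errors have bounded spectral density. Least squares applied to these variables has MISE $O(J/n+J^{-2s})$.

In case (ii), let $S$ be the set of recorded times and $\mathbf C_S$ the corresponding submatrix of the error covariance matrix. Put

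$$\mathbf H=\mathbf X_S^{\mathrm T}\mathbf C_S^{-1}\mathbf X_S,\qquad\mathbf T=\mathbf X_S^{\mathrm T}\mathbf C_S^{-1}\boldsymbol\varepsilon_S.$$

By (1), $\exp(v^{\mathrm T}\mathbf T-v^{\mathrm T}\mathbf Hv/2)$ is the likelihood ratio of the recorded data when the mean is shifted by $\mathbf Xv$ and the mechanism is unchanged. It has expectation one. Since $\mathbf H\preceq Cn\mathbf I$, this gives $E\exp(v^{\mathrm T}\mathbf T)\le\exp(Cn|v|^2)$, and so $E|\mathbf T|^2\le CnJ$.

Moreover, $S$ contains $\{t:U_t\le\mathfrak p_0\}$. Hoeffding's inequality on each interval then gives $\mathbf H\succeq cn\mathbf I$ with probability $1-O(1/n)$. Generalized least squares on the recorded responses does not involve the innovation variance. Truncated to $[-L,L]$, and set to zero when $\mathbf H$ is singular, it has MISE $O(J/n+J^{-2s})$. ∎

## References

Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems, 24*, 2312–2320.

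Aue, A., Hörmann, S., Ofner, M. (2026). Inference for sparsely sampled Gauss–Markov processes under outcome-dependent dropout. arXiv:2609.23617.

Cesa-Bianchi, N., Gentile, C., Orabona, F. (2009). Robust bounds for classification via selective sampling. *Proceedings of the 26th International Conference on Machine Learning*, 121–128.

Chérief-Abdellatif, B.-E., Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Chu, C. K., Cheng, P. E. (1995). Nonparametric regression estimation with missing data. *Journal of Statistical Planning and Inference, 48*, 85–99.

Dunsmuir, W., Robinson, P. M. (1981). Estimation of time series models in the presence of missing data. *Journal of the American Statistical Association, 76*, 560–568.

Efromovich, S. (2011). Nonparametric regression with responses missing at random. *Journal of Statistical Planning and Inference, 141*, 3744–3752.

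Francisco-Fernández, M., Vilar-Fernández, J. M. (2001). Local polynomial regression estimation with correlated errors. *Communications in Statistics. Theory and Methods, 30*, 1271–1293.

Goldenshluger, A., Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics, 6*, 135–170.

Hall, P., Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Processes and their Applications, 36*, 339–351.

Hu, Y., Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics, 51*, 1561–1585.

Jones, R. H. (1980). Maximum likelihood fitting of ARMA models to time series with missing observations. *Technometrics, 22*, 389–395.

Pérez-González, A., Vilar-Fernández, J. M., González-Manteiga, W. (2009). Asymptotic properties of local polynomial regression with missing data and correlated errors. *Annals of the Institute of Statistical Mathematics, 61*, 85–109.

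Robins, J. M., Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine, 16*, 39–56.

Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine, 16*, 285–319.

Rubin, D. B. (1976). Inference and missing data. *Biometrika, 63*, 581–592.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Zou, Y., Hu, H., Kremling, G., Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
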